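# The permanent is on top when the eigenvalues lie between 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the permanent-on-top conjecture, which is false in general, holds in every dimension for Hermitian matrices with eigenvalues in $[1,2]$. For such matrices we obtain Lieb's permanental dominance, for all subgroups and all characters, and both conjectures of Bapat and Sunder. In the permanent-on-top and Bapat–Sunder statements, the number $2$ cannot be replaced by any larger constant.

## 1. Introduction and main results

For an $n\times n$ matrix $A=(a_{ij})$, the *permanent* is the number
$$\operatorname{per}A=\sum_{\sigma\in S_n}\prod_{k=1}^n a_{k\sigma(k)},$$
and the *Schur power* is the $n!\times n!$ matrix
$$\Pi(A)=\Bigl(\prod_{k=1}^n a_{\alpha(k)\beta(k)}\Bigr)_{\alpha,\beta\in S_n}.$$
Every row of $\Pi(A)$ sums to $\operatorname{per}A$, so $\operatorname{per}A$ is an eigenvalue of $\Pi(A)$. If $A$ is positive semidefinite, then by a theorem of Schur [Sc18] the smallest eigenvalue is $\det A$. The *permanent-on-top conjecture* of Soules [So66] asserted that the largest one is $\operatorname{per}A$. It implies the permanental dominance conjecture of Lieb [Li66] and two conjectures of Bapat and Sunder [BS85], [BS86]. These are the three statements in Corollary 1.2 below; see [Zh16] and [Wa22] for surveys.

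The conjecture of Soules holds for $n\le3$ [BS86] and for matrices with non-negative entries, but Shchesnovich [Sh16] disproved it for $n=5$. Drury disproved both Bapat–Sunder conjectures [Dr16], [Dr17], [Dr18], and Chalmers [Ch26] showed that the second one fails for real matrices too. For general positive semidefinite $A$, the largest eigenvalue of $\Pi(A)$ is at most $e^{O(n)}\operatorname{per}A$ [A+17]. Lieb's conjecture for the full symmetric group is the subject of the recent preprint [Im26], while for arbitrary subgroups it appears to be open. Some special classes of matrices satisfying the conjectures of Lieb or of Bapat and Sunder are given in [Pa08], [Ro23] and [PNC26].

Barvinok [Ba20] singled out the Hermitian matrices with eigenvalues in $[1,2]$. Their permanents are integrals of log-concave functions, and so can be approximated efficiently. We ask whether the permanent of such a matrix is also on top. The answer is yes, and $2$ is exactly where this property ends. We know of no earlier result of this kind under a bound on the condition number that is independent of $n$.

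Let $Y(A)\subset S_n$ be the subgroup generated by the transpositions $(ij)$ with $a_{ij}\ne0$. Thus $Y(A)=S_n$ if and only if the Hermitian matrix $A$ is irreducible. Our main result is as follows.

**(1.1) Theorem.** *Suppose that $A$ is an $n\times n$ Hermitian matrix whose eigenvalues lie in $[1,2]$.*

1. *The largest eigenvalue of $\Pi(A)$ is $\operatorname{per}A$.*
2. *Its multiplicity is $n!/|Y(A)|$. In particular, it is simple if $A$ is irreducible.*

We write $A\circ C$ for the entrywise product, and $A(i|j)$ for the matrix $A$ without row $i$ and column $j$.

**(1.2) Corollary.** *Let $A$ be as in Theorem 1.1.*

1. *For every subgroup $G\subset S_n$ and every character $\chi$ of $G$, we have*
$$\frac1{\chi(1)}\sum_{\sigma\in G}\chi(\sigma)\prod_{k=1}^n a_{k\sigma(k)}\ \le\ \operatorname{per}A .$$
*Equality holds if and only if $Y(A)\subset G$ and $\chi$ is constant on $Y(A)$.*
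2. *For every positive semidefinite $n\times n$ matrix $C=(c_{ij})$, we have*
$$\operatorname{per}(A\circ C)\le c_{11}\cdots c_{nn}\operatorname{per}A .$$
3. *The largest eigenvalue of the $n\times n$ matrix $\bigl(a_{ij}\operatorname{per}A(i|j)\bigr)$ is $\operatorname{per}A$.*

We write $M\preceq N$ if $N-M$ is positive semidefinite. Multiplying a row of $A$ and the corresponding column by $t>0$ multiplies $\Pi(A)$ by $t^2$. Hence both results hold whenever $D\preceq A\preceq 2D$ for some positive definite diagonal matrix $D$, and in particular whenever $A$ is positive definite with condition number at most $2$.

Next, we show that the constant is optimal. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

**(1.3) Theorem.**

1. *There are absolute constants $c_1,c_2>0$ with the following property. If $0<\varepsilon\le1$ and $\varepsilon^2n\ge c_1$, then there exist a real symmetric $n\times n$ matrix $A$ with eigenvalues in $[1,2+\varepsilon]$ and a real correlation matrix $C$ such that*
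$$\lambda_{\max}\bigl(\Pi(A)\bigr)\ \ge\ \operatorname{per}(A\circ C)\ \ge\ e^{c_2\varepsilon^2n}\operatorname{per}A .$$
2. *For every $\kappa>2$ and all sufficiently large $n$, there is a complex Hermitian $n\times n$ matrix $A$ with eigenvalues in $[1,\kappa]$ such that $\bigl(a_{ij}\operatorname{per}A(i|j)\bigr)$ has an eigenvalue larger than $\operatorname{per}A$.*

Thus the permanent can leave the top already at condition number $2+O(n^{-1/2})$. Theorem 1.3 makes no claim about Lieb's inequality, which may well hold for all positive semidefinite matrices.

As in [Ba20], we write $A=I+B$, and the hypothesis enters through the positive semidefiniteness of both $B$ and $I-B$. There it gives log-concavity. Here it lets us apply Schur's theorem to $I-B$, and an identity in the group algebra (Lemma 2.3) turns Schur's lower bound for $I-B$ into an upper bound for $I+B$. The examples of Theorem 1.3 arise where log-concavity is lost: the integrand of [Ba20] then attains its maximum away from the origin.

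## 2. Proofs

**(2.1) The group algebra.** We regard permutations as an orthonormal basis of $\mathbb C[S_n]$, and denote the identity by $1$. An element $y\in\mathbb C[S_n]$ is *positive*, written $y\succeq0$, if left multiplication by $y$ is a positive semidefinite operator. Every irreducible representation occurs in the regular one, so this is the same as saying that $y$ acts by a positive semidefinite operator in every unitary representation of $S_n$.

For $U\subset[n]=\{1,\dots,n\}$, let $S_U$ be the group of permutations that fix all points outside $U$. We use three standard facts.

- A positive element of $\mathbb C[S_U]$ is positive in $\mathbb C[S_n]$, because a unitary representation of $S_n$ restricts to one of $S_U$.
- If $U\cap W=\emptyset$, then $\mathbb C[S_U]$ and $\mathbb C[S_W]$ commute. So the product of a positive element of the first and a positive element of the second is positive.
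- The linear map $\sigma\mapsto(\operatorname{sgn}\sigma)\,\sigma$ preserves positivity, because a unitary representation can be tensored with the sign character.

For an $n\times n$ matrix $M=(m_{ij})$, let $M_U$ be its principal submatrix indexed by $U$, and let
$$T_U(M)=\sum_{\sigma\in S_U}\Bigl(\prod_{i\in U}m_{i\sigma(i)}\Bigr)\sigma,\qquad T_U^-(M)=\sum_{\sigma\in S_U}(\operatorname{sgn}\sigma)\Bigl(\prod_{i\in U}m_{i\sigma(i)}\Bigr)\sigma .$$
For $U=\emptyset$, these elements, as well as $\operatorname{per}M_U$ and $\det M_U$, are equal to $1$.

We put $T(M)=T_{[n]}(M)$. The coefficient of $\alpha$ in $T(M)\beta$ is $\prod_k m_{\beta(k)\alpha(k)}$. Hence the matrix of left multiplication by $T(M)$ is the transpose of $\Pi(M)$.

The first lemma is Schur's theorem [Sc18], in the form given in [BS86]. We include its short proof.

**(2.2) Lemma.** *If $M$ is positive semidefinite, then for every $U\subset[n]$ we have*
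$$T_U(M)\succeq\det M_U\qquad\text{and}\qquad T^-_U(M)\succeq\det M_U .$$

*Proof.* By the facts in Section 2.1, it suffices to show that $\Pi(M)\succeq(\det M)I$. Write $M=L^*L$ with $L=(l_{ij})$ upper triangular. Let $Z$ be the matrix with rows indexed by all maps $f:[n]\to[n]$, columns indexed by $\beta\in S_n$, and entries $\prod_k l_{f(k)\beta(k)}$. Then $\Pi(M)=Z^*Z$.

If $f$ is a permutation, the entry vanishes unless $f(k)\le\beta(k)$ for all $k$, that is, unless $f=\beta$. So the rows indexed by permutations form the matrix $(\det L)I$. Discarding the other rows, we get
$$Z^*Z\succeq|\det L|^2I=(\det M)I. \qquad\square$$

The second lemma is the key step. Its proof uses the cycle cancellation behind Muir's relation between permanents and determinants [Mu97]; see [GJ92] for related identities for immanants.

**(2.3) Lemma.** *For every $n\times n$ complex matrix $B$, we have*
$$\operatorname{per}(I+B)-T(I+B)=\sum_{R,S,U}\operatorname{per}B_R\cdot T_S(B)\cdot\Bigl(T_U^-(I-B)-\det(I-B)_U\Bigr),\tag{2.3.1}$$
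*where the sum is over all ordered partitions of $[n]$ into three, possibly empty, sets $R,S,U$.*

*Proof.* Let $x_1,\dots,x_n$ be variables that commute with each other and with $\mathbb C[S_n]$ and satisfy $x_i^2=0$. Put $x^U=\prod_{i\in U}x_i$. The sums
$$\sum_{U\subset[n]}y_Ux^U\qquad\text{with}\quad y_U\in\mathbb C[S_U]$$
form an algebra. It is commutative: $x^Ux^W=0$ unless $U$ and $W$ are disjoint, and in that case $y_U$ and $y_W$ commute. Elements with zero constant term are nilpotent, so their exponentials are defined and obey the usual rules.

A *cycle* $\gamma=(i_1\dots i_k)$ is a sequence of $k\ge1$ distinct indices, considered up to rotation. We put
$$b_\gamma=b_{i_1i_2}b_{i_2i_3}\cdots b_{i_ki_1}\qquad\text{and}\qquad x^\gamma=x_{i_1}\cdots x_{i_k}.$$
We also view $\gamma$ as a permutation, which is the identity if $k=1$. Let
$$s=\sum_{i=1}^nx_i,\qquad p=\sum_\gamma b_\gamma\,x^\gamma,\qquad q=\sum_\gamma b_\gamma\,\gamma\,x^\gamma .$$
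Since $(x^\gamma)^2=0$, we have $\exp q=\prod_\gamma(1+b_\gamma\gamma x^\gamma)$, and similarly for the other exponentials below. Decomposing the permutations of $U$ into disjoint cycles, we obtain
$$\begin{aligned}
\sum_U\operatorname{per}B_U\,x^U&=\exp p,&\qquad \sum_UT_U(B)\,x^U&=\exp q,\\
\sum_U\operatorname{per}(I+B)_U\,x^U&=\exp(s+p),&\qquad \sum_UT_U(I+B)\,x^U&=\exp(s+q),\\
\sum_U\det(I-B)_U\,x^U&=\exp(s-p),&\qquad \sum_UT^-_U(I-B)\,x^U&=\exp(s-q).
\end{aligned}$$
For the last line, note that a cycle of length $k\ge2$ contributes $(-1)^{k-1}\cdot(-1)^kb_\gamma=-b_\gamma$, while a cycle $(i)$ contributes $1-b_{ii}$.

By commutativity,
$$\exp(s+p)-\exp(s+q)=\exp p\cdot\exp q\cdot\bigl(\exp(s-q)-\exp(s-p)\bigr).$$
Comparing the coefficients of $x_1\cdots x_n$ gives (2.3.1). $\square$

**(2.4) Proof of Theorem 1.1.** Let $B=A-I$, so that $B$ and $I-B$ are positive semidefinite. By Lemma 2.2,
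$$\operatorname{per}B_R\ge0,\qquad T_S(B)\succeq0\qquad\text{and}\qquad T_U^-(I-B)-\det(I-B)_U\succeq0 .$$
Since $S$ and $U$ are disjoint, every term on the right hand side of (2.3.1) is positive. Therefore, for every unitary representation $\rho$ of $S_n$ and every vector $v$,
$$\bigl\langle\rho(T(A))v,v\bigr\rangle\ \le\ \|v\|^2\operatorname{per}A.\tag{2.4.1}$$
Applied to the regular representation, this proves Part (1).

We claim that equality holds in (2.4.1) if and only if $v$ is fixed by $Y(A)$.

Suppose that equality holds. Then the quadratic form of every term in (2.3.1) vanishes at $v$. Let $i\ne j$ and $a_{ij}\ne0$, and let $W=\{k:\ b_{kk}=0\}$. The rows and columns of $B$ indexed by $W$ are zero, so $i,j\notin W$. Consider the term with
$$S=\emptyset,\qquad U=W\cup\{i,j\},\qquad R=[n]\setminus U.$$
It is equal to
$$\operatorname{per}B_R\cdot|a_{ij}|^2\bigl(1-(ij)\bigr).$$
By the inequality of Marcus [Ma63], $\operatorname{per}B_R\ge\prod_{k\in R}b_{kk}>0$. Hence $(ij)$ fixes $v$.

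Conversely, $Y(A)$ consists of all permutations that preserve each connected component of the graph with edges $\{i,j\}$, $a_{ij}\neq0$. So $\prod_ka_{k\sigma(k)}=0$ for $\sigma\notin Y(A)$. If $Y(A)$ fixes $v$, it follows that $\rho(T(A))v=(\operatorname{per}A)v$. This proves the claim.

In the regular representation, the vectors fixed by $Y(A)$ form a subspace of dimension $n!/|Y(A)|$, which proves Part (2). $\square$

**(2.5) Proof of Corollary 1.2.** These deductions are standard: each is (2.4.1) in a suitable representation.

For Part (1), let $V$ be a unitary representation of $G$ with character $\chi$, and let $\rho$ be the induced representation of $S_n$. It contains $V$ as a $G$-invariant subspace, and $\rho(\sigma)V\perp V$ for $\sigma\notin G$. Summing (2.4.1) over an orthonormal basis of $V$ gives the inequality. By the claim in Section 2.4, equality means that $Y(A)$ fixes $V$ pointwise. This happens exactly when $Y(A)\subset G$ and $\chi(\sigma)=\chi(1)$ for all $\sigma\in Y(A)$.

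For Part (2), write $c_{ij}=\langle u_i,u_j\rangle$ with $u_i\in\mathbb C^n$. Let $\rho$ permute the factors of $(\mathbb C^n)^{\otimes n}$, and let $v=u_1\otimes\dots\otimes u_n$. Then $\langle\rho(\sigma)v,v\rangle=\prod_kc_{k\sigma(k)}$, and so
$$\bigl\langle\rho(T(A))v,v\bigr\rangle=\operatorname{per}(A\circ C)\qquad\text{and}\qquad\|v\|^2=c_{11}\cdots c_{nn}.\tag{2.5.1}$$

For Part (3), let $\rho(\sigma)e_i=e_{\sigma(i)}$ on $\mathbb C^n$. The matrix of $\rho(T(A))$ is the transpose of $\bigl(a_{ij}\operatorname{per}A(i|j)\bigr)$, and its row sums are $\operatorname{per}A$. $\square$

**(2.6) Matrices with repeated blocks.** We turn to Theorem 1.3. Repeating rows so that a Gaussian integral for the permanent concentrates is a familiar device, see [Me23] and [E+24].

Let $J_m$ be the $m\times m$ matrix of ones. For a positive definite $d\times d$ matrix $M$, put
$$A_m(M)=I+\frac1m\,M\otimes J_m .$$
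Each eigenvalue of this $dm\times dm$ matrix is either $1$, or $1+\mu$ for an eigenvalue $\mu$ of $M$.

By [Ba20, Section 2.3], if $g$ is a centered circular complex Gaussian vector with $\mathbf E\,g_i\overline{g_j}=b_{ij}$, then
$$\operatorname{per}(I+B)=\mathbf E\prod_i\bigl(1+|g_i|^2\bigr).$$
This formula needs no upper bound on $B$. For $A_m(M)$, the coordinates of $g$ within each of the $d$ blocks coincide, and we get
$$\operatorname{per}A_m(M)=\frac{m^d}{\pi^d\det M}\int_{\mathbb C^d}e^{mH_M(w)}\,dw,\tag{2.6.1}$$
where
$$H_M(w)=\sum_{s=1}^d\ln\bigl(1+|w_s|^2\bigr)-\langle M^{-1}w,w\rangle .$$

For $0<\varepsilon\le1$, let
$$\eta=\frac{\varepsilon}{1+\varepsilon}\qquad\text{and}\qquad\psi(t)=\ln(1+t)-\frac t{1+\varepsilon}\quad\text{for}\quad t\ge0 .$$
If $P$ is an orthogonal projection, then $(I+\varepsilon P)^{-1}=(1+\varepsilon)^{-1}I+\eta(I-P)$, and hence
$$H_{I+\varepsilon P}(w)=\sum_{s=1}^d\psi\bigl(|w_s|^2\bigr)-\eta\,\|(I-P)w\|^2 .\tag{2.6.2}$$
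We have
$$\psi(\varepsilon)-\psi(\varepsilon t)=\varepsilon^2\int_1^t\frac{r-1}{(1+\varepsilon)(1+\varepsilon r)}\,dr,$$
and the denominator lies between $1$ and $2(1+r)$. Therefore,
$$\varepsilon^2\theta(t)\ \le\ \psi(\varepsilon)-\psi(\varepsilon t)\ \le\ \frac{\varepsilon^2(t-1)^2}2,\qquad\text{where}\quad\theta(t)=\frac{t-1}2-\ln\frac{1+t}2 .\tag{2.6.3}$$
The function $\theta$ is non-negative, vanishes only at $t=1$, and grows linearly at infinity.

Below, $\mathbf 1\in\mathbb C^d$ is the vector of ones, and $P_0$ is the orthogonal projection onto $\mathbb C\mathbf 1$.

**(2.7) Proof of Part (1) of Theorem 1.3.** Like Drury [Dr17], we use the entrywise square of the Gram matrix of a symmetric configuration in $\mathbb R^3$.

Let $u_1,\dots,u_6$ be the unit vectors $(e_i\pm e_j)/\sqrt2$ for $1\le i<j\le3$, and let $\Gamma$ be their Gram matrix. Since $\sum_su_su_s^{\mathsf T}=2I$, the matrix $P=\Gamma/2$ is the orthogonal projection of $\mathbb C^6$ onto the subspace
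$$\mathcal L=\bigl\{(u_1^{\mathsf T}z,\dots,u_6^{\mathsf T}z):\ z\in\mathbb C^3\bigr\}.$$
No vector in $\mathcal L$ has all its coordinates of modulus $1$. Indeed, the equations $|z_i\pm z_j|^2=2$ give $\operatorname{Re}z_i\overline{z_j}=0$ and $|z_i|^2+|z_j|^2=2$ for all $i<j$. Then $z_1,z_2,z_3$ would be three pairwise orthogonal unit vectors in $\mathbb C=\mathbb R^2$.

Consequently, the continuous function
$$\Theta(\xi)=\sum_{s=1}^6\theta\bigl(|\xi_s|^2\bigr)+\frac12\|(I-P)\xi\|^2$$
is strictly positive on $\mathbb C^6$. It grows quadratically at infinity, so
$$\delta=\min\Theta>0\qquad\text{and}\qquad K=\int_{\mathbb C^6}e^{-\Theta(\xi)}\,d\xi<\infty .$$
Both $\delta$ and $K$ are absolute constants.

Let
$$M=I+\varepsilon P,\qquad A=A_m(M),\qquad C=\Gamma\otimes J_m .$$
Then $A$ is real symmetric with eigenvalues in $[1,2+\varepsilon]$, and $C$ is a real correlation matrix. Put
$$\nu=m\varepsilon^2\qquad\text{and}\qquad\Lambda=(m\varepsilon/\pi)^6e^{6m\psi(\varepsilon)},$$
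and assume that $\nu\ge1$.

First, we bound $\operatorname{per}A$ from above. By (2.6.2), (2.6.3) and the inequality $\eta\ge\varepsilon/2$,
$$mH_M(\sqrt\varepsilon\,\xi)\le6m\psi(\varepsilon)-\nu\,\Theta(\xi).$$
We substitute $w=\sqrt\varepsilon\,\xi$ in (2.6.1). Since $\det M\ge1$, we obtain
$$\operatorname{per}A\ \le\ \Lambda\int_{\mathbb C^6}e^{-\nu\Theta(\xi)}\,d\xi\ \le\ \Lambda Ke^{-\delta(\nu-1)} .\tag{2.7.1}$$

Next, we bound $\operatorname{per}(A\circ C)$ from below. We have
$$A\circ C=A_m(M'),\qquad\text{where}\quad M'=I+\frac\varepsilon2\,\Gamma\circ\Gamma .$$
The matrix $\frac12\Gamma\circ\Gamma$ is positive semidefinite and has non-negative entries. Its row sums are $1$, because $\Gamma^2=2\Gamma$. Hence $P_0\preceq\frac12\Gamma\circ\Gamma\preceq I$. It follows that $\det M'\le2^6$ and that $H_{M'}\ge H_{I+\varepsilon P_0}$ everywhere.

Consider the polydisc $|\xi_s-1|\le\nu^{-1/2}$, $s=1,\dots,6$, which has volume $(\pi/\nu)^6$. On this polydisc,
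$$\bigl||\xi_s|^2-1\bigr|\le3\nu^{-1/2}\qquad\text{and}\qquad\|(I-P_0)\xi\|^2\le6/\nu.$$
By (2.6.2), (2.6.3) and the inequality $\eta\le\varepsilon$, we have there
$$mH_{M'}(\sqrt\varepsilon\,\xi)\ge6m\psi(\varepsilon)-27-6 .$$
Therefore,
$$\operatorname{per}(A\circ C)\ \ge\ \Lambda\,2^{-6}e^{-33}(\pi/\nu)^6 .\tag{2.7.2}$$

By (2.7.1) and (2.7.2), there is an absolute constant $\nu_0\ge1$ such that
$$\operatorname{per}(A\circ C)\ge e^{\delta\nu/2}\operatorname{per}A\qquad\text{whenever}\quad\nu\ge\nu_0.$$
Given $n$ with $\varepsilon^2n\ge12\nu_0$, we take $m=\lfloor n/6\rfloor\ge n/12$, and we pad $A$ and $C$ to size $n$ with an identity block. This gives the second inequality of Part (1), with $c_1=12\nu_0$ and $c_2=\delta/24$. The first inequality follows from (2.5.1), since every eigenvalue of $\rho(T(A))$ is an eigenvalue of $\Pi(A)$. $\square$

**(2.8) Proof of Part (2) of Theorem 1.3.** Fix $0<\varepsilon\le1$ with $2+\varepsilon<\kappa$. Let $d=4$ and
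$$x=(1,\omega,\omega^2,0),\qquad\text{where}\quad\omega=e^{2\pi i/3}.$$
Then $x\perp\mathbf 1$. Let $P_1$ be the orthogonal projection onto $\mathbb Cx$, and let $P=P_0+P_1$. By (2.6.2) and (2.6.3), the function
$$\Delta(w)=4\psi(\varepsilon)-H_{I+\varepsilon P}(w)$$
is non-negative. It vanishes exactly when $w=a\mathbf 1+bx$ and $|w_s|^2=\varepsilon$ for all $s$. In that case the last coordinate gives $|a|^2=\varepsilon$, and averaging over the first three gives $|a|^2+|b|^2=\varepsilon$. So the zero set of $\Delta$ is the circle
$$O=\{a\mathbf 1:\ |a|^2=\varepsilon\}.$$

We claim that for some $c>0$,
$$\Delta(w)\ge c\operatorname{dist}(w,O)^2\qquad\text{for all}\quad w\in\mathbb C^4 .\tag{2.8.1}$$
Since $\Delta$ grows quadratically at infinity, by compactness it suffices to check this near $O$. The function $\Delta$ is invariant under multiplication of $w$ by a phase, and
$$\Delta(\sqrt\varepsilon\,\mathbf 1+\zeta)=\frac{2\varepsilon}{(1+\varepsilon)^2}\sum_{s=1}^4(\operatorname{Re}\zeta_s)^2+\eta\|(I-P)\zeta\|^2+O\bigl(\|\zeta\|^3\bigr).$$
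The quadratic part vanishes only if $\zeta=a\mathbf 1+bx$ has purely imaginary coordinates. This forces $\operatorname{Re}a=0$ and then $b=0$, so $\zeta$ is tangent to $O$. Hence the quadratic part is positive definite on the normal space to $O$, and (2.8.1) follows.

Choose $0<\tau<c$ so small that $\mu=(1-\eta-\tau)^{-1}$ satisfies $1+\varepsilon<\mu\le\kappa-1$, and let
$$M=\bigl((I+\varepsilon P)^{-1}-\tau P_1\bigr)^{-1}.$$
Then $M\mathbf 1=(1+\varepsilon)\mathbf 1$ and $Mx=\mu x$, and the other two eigenvalues of $M$ are $1$. So the eigenvalues of $A=A_m(M)$ lie in $[1,\kappa]$.

We have $H_M(w)=H_{I+\varepsilon P}(w)+\tau\|P_1w\|^2$ and $\|P_1w\|\le\operatorname{dist}(w,O)$. By (2.8.1),
$$H_M(w)\le4\psi(\varepsilon)-(c-\tau)\operatorname{dist}(w,O)^2,$$
with equality on $O$. Let $\mathbf E_m$ denote the expectation with respect to the probability density proportional to $e^{mH_M}$. By Laplace's method, if $f$ is a polynomial in $w$ and $\overline w$ that is constant on $O$, then $\mathbf E_mf$ tends to that constant as $m\to\infty$.

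Let $N$ be the Hermitian $4\times4$ matrix with entries
$$N_{st}=M_{st}\Bigl(\overline{x_s}x_t-\tfrac12|x_s|^2-\tfrac12|x_t|^2\Bigr).$$
Then
$$\langle N\mathbf 1,\mathbf 1\rangle=\langle Mx,x\rangle-(1+\varepsilon)\|x\|^2=3(\mu-1-\varepsilon)>0.$$
Differentiating (2.6.1), we get
$$\frac{d}{dr}\Big|_{r=0}\ln\operatorname{per}A_m(M+rN)=-\operatorname{tr}(M^{-1}N)+m\,\mathbf E_m\langle NM^{-1}w,M^{-1}w\rangle .$$
The expectation tends to $\varepsilon(1+\varepsilon)^{-2}\langle N\mathbf 1,\mathbf 1\rangle>0$. So the derivative is positive for all large $m$.

On the other hand, let $F=\bigl(a_{ij}\operatorname{per}A(i|j)\bigr)$ and $\xi=x\otimes(1,\dots,1)\in\mathbb C^{4m}$. The matrix $F$ is Hermitian, and all its row and column sums equal $\operatorname{per}A$. Therefore,
$$\frac{d}{dr}\Big|_{r=0}\operatorname{per}A_m(M+rN)=\sum_{i,j}F_{ij}\Bigl(\overline{\xi_i}\xi_j-\tfrac12|\xi_i|^2-\tfrac12|\xi_j|^2\Bigr)=\langle F\xi,\xi\rangle-\|\xi\|^2\operatorname{per}A .$$
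Hence for all large $m$ the matrix $F$ has an eigenvalue larger than $\operatorname{per}A$. Padding $A$ with an identity block covers the values of $n$ that are not divisible by $4$. $\square$
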